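# Hierarchy-Oblivious Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an online learner loses if it is never shown the label hierarchy by which its errors are measured. For any assumption on the data, we construct one deterministic learner whose cumulative tree-induced error is nearly minimax optimal for all hierarchies at once. For a tree with $k$ labels and diameter $D$, the ratio to the best learner designed for that tree is $O(\log k\cdot\log(1+D/\log k))$. We prove a matching lower bound for all $k$ and $D$, even against randomized learners. Over all metrics on the labels, the optimal ratio is $\Theta(\log^2 k)$. In contrast, a learner that minimizes the number of mistakes can be off by a factor of order $k$. We also give a batch version whose risk is within logarithmic factors of the minimax risk for every hierarchy.

## 1. Introduction

In hierarchical classification the labels are the vertices of a tree, and a wrong prediction is charged its tree distance from the correct label. The same labels often admit several trees. Phonemes can be grouped by manner or by place of articulation, and two web directories may file the same topics differently. It is therefore desirable to make predictions that remain good whichever tree is eventually used to score them.

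Dekel, Keshet and Singer (2004) introduced the Hieron algorithm and bounded its cumulative tree-induced error. In each of their experiments it had smaller tree-induced error than a flat learner that ignores the tree. Hieron uses the tree in two ways: as an assumption on the data (adjacent labels have similar prototypes) and as a description of the costs. The flat learner gives up both. We isolate the second. Two learners share the same assumption on the data, and only one is told the scoring tree. How far behind must the other be?

We call the best achievable ratio between their worst case errors the *price of obliviousness*. For trees with $k$ vertices and diameter at most $D$, we show that it is, up to absolute constants,

$$\Lambda(k,D)=\log k\cdot\log\Big(1+\frac{D}{\log k}\Big).$$

The price thus grows linearly in the diameter until $D$ reaches $\log k$, and only logarithmically afterwards. It stays $O(\log^2k)$ for weighted trees, and indeed for arbitrary metrics.

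Most work on hierarchical errors assumes that the tree is given (e.g. Ramaswamy et al., 2015; Bertinetto et al., 2020). Optimal online learners are likewise known for a given loss: see Littlestone (1988) and Daniely et al. (2015) for the number of mistakes, and Attias et al. (2023) for regression. Omnipredictors (Gopalan et al., 2022; Hu et al., 2026) serve many losses, but their outputs are decoded separately for each loss and their guarantees are additive. Bergam et al. (2026) study a price of the same kind as ours, with groups of instances in place of label metrics. General methods for meeting many online objectives (Blum & Mansour, 2007) pay for the logarithm of the number of objectives, which for trees is of order $k\log k$. To our knowledge, no ratio better than the immediate $O(D)$ was previously available.

Our learner holds a vote among certificates, each of which proves that certain confusions between labels are unavoidable. Voting by shattered sets appears in Alon et al. (2021) and Hanneke et al. (2024), where it controls the total number of mistakes. We combine it with the specialist updates of Freund et al. (1997) and with weight transfers in the manner of Herbster and Warmuth (1998), in order to control every set of label pairs at once. The lower bound uses a variant of Schulman's (1996) tree codes in which older bits are protected more strongly. Like Littlestone's optimal algorithm, our learner is information-theoretic, and we make no claim of computational efficiency.

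Sec. 2 defines the price of obliviousness. Sec. 3 presents the online learner, called *WordVote*, and proves the upper bounds. Sec. 4 derives its batch version, and Sec. 5 proves the lower bound.

## 2. Problem Setting

Let $\mathcal X$ be any instance domain and let $\mathcal Y=\{0,\dots,k-1\}$ with $k\ge2$. We write $\log$ for the base 2 logarithm. Errors are measured by a pseudometric $\gamma$ on $\mathcal Y$. In the main case, $\gamma(u,v)$ counts the edges between $u$ and $v$ in a tree on $\mathcal Y$.

A *history* is a finite sequence of instance-label pairs, and $s\cdot(x,v)$ is the history $s$ followed by $(x,v)$. An assumption on the data is a *model*: a nonempty set $\mathcal M$ of histories that is closed under taking prefixes. Examples are the histories consistent with a hypothesis class, those that meet Hieron's margin requirement with prototypes of a given norm, and those on which some such prototypes have a given bound on their total hinge loss.

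On round $i$ a learner $A$, which may be randomized, sees $x_i$, predicts $\hat y_i$, and then sees $y_i$. For a fixed model define

$$L_\gamma(A)=\sup_{s\in\mathcal M}\ \mathbb E\sum_i\gamma(y_i,\hat y_i),\qquad \mathrm{OPT}_\gamma=\inf_A L_\gamma(A).$$

The *price of obliviousness* of a family $\Gamma$ of pseudometrics is the infimum of all $\alpha$ such that every model has a single learner $A$ with $L_\gamma(A)\le\alpha\,\mathrm{OPT}_\gamma$ for all $\gamma\in\Gamma$.

Minimizing the number of mistakes does not give a small ratio. Let $u,v$ be the ends of a longest path in a tree of diameter $D\ge2$, and let $u'$ be the neighbor of $u$. Take a single instance, and let the model consist of the prefixes of the label sequences $v^D$ and $v^j u\,\omega$, where $0\le j<D$ and $\omega\in\{u,u'\}^{D-j}$. Always predicting $u$ makes at most $D$ mistakes. Any deterministic learner with this guarantee must predict $u$ after each $v^j$, since its first deviation can be made to cost $j+1+(D-j)$ mistakes in total. Its error on $v^D$ is therefore $D^2$. Predicting $v$ until the first mistake and $u$ afterwards has error at most $2D$. The ratio is at least $D/2$, which is $(k-1)/2$ on a path.

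To bound $\mathrm{OPT}_\gamma$ from below we use a weighted Littlestone dimension, as in Attias et al. (2023). Let $c$ be a symmetric nonnegative cost on pairs of labels, with $c(v,v)=0$. We define inductively what it means for a history to *force* an amount $\xi$:

- Every $s\in\mathcal M$ forces every $\xi\le0$.
- If $s'$ extends $s$ (possibly $s'=s$) and both $s'\cdot(x,u)$ and $s'\cdot(x,v)$ force $\xi$, then $s$ forces $\xi+c(u,v)$.

A history that forces $\xi$ also forces all smaller amounts. Let $U_c(s)$ be the supremum of the amounts that $s$ forces, which is $-\infty$ for $s\notin\mathcal M$. By definition,

$$U_c(s)\ge U_c(s\cdot(x,v)),\qquad U_c(s)\ge c(u,v)+\min\{U_c(s\cdot(x,u)),\,U_c(s\cdot(x,v))\}. \tag{1}$$

**Lemma 1.** *If $c\le\lambda\gamma$ for a pseudometric $\gamma$ and some $\lambda>0$, then $U_c(\emptyset)\le2\lambda\,\mathrm{OPT}_\gamma$.*

*Proof.* We show by induction that if $s$ forces $\xi$, then $s$ has a random continuation in $\mathcal M$ on which every learner has expected error at least $\xi/(2\lambda)$. The base case is trivial. In the inductive step, continue to $s'$, present $x$, and choose its label from $\{u,v\}$ by a fair coin. By the triangle inequality, any prediction has expected error at least $\gamma(u,v)/2\ge c(u,v)/(2\lambda)$. Then continue by the inductive hypothesis. □

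## 3. An Oblivious Online Algorithm

The quantity $U_\gamma$ depends on $\gamma$, so we need certificates of difficulty that do not. A *dilemma* is an instance together with two distinct labels, $(x,\{u,v\})$. The dilemma of a mistaken round $i$ is $(x_i,\{y_i,\hat y_i\})$. A *letter* is a set of dilemmas, and a *word* is a finite sequence of letters. We define when a history *shatters* a word:

- $s$ shatters the empty word if $s\in\mathcal M$.
- $s$ shatters $Ew$, where $E$ is a letter and $w$ a word, if there are an extension $s'$ of $s$ (possibly $s$ itself) and a dilemma $(x,\{u,v\})\in E$ such that both $s'\cdot(x,u)$ and $s'\cdot(x,v)$ shatter $w$.

If $s$ shatters a word, so does every prefix of $s$. Suppose that the empty history shatters a word of length $r$, and that in every dilemma of every letter of this word the two labels are at distance at least $d$. Then the empty history forces $rd$ under the cost $\gamma$, and Lemma 1 gives

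$$rd\le2\,\mathrm{OPT}_\gamma. \tag{2}$$

WordVote takes a finite alphabet $\mathcal E$ of letters, with positive weights $q(E)$ that sum to at most $1/4$. Each word over $\mathcal E$ holds some capital. Let $s_i$ denote the history after round $i$. On round $i$, a word *approves* the label $v$ if $s_{i-1}\cdot(x_i,v)$ shatters it. A word stakes three quarters of its capital on the labels it approves. It passes the last quarter to its own tail whenever a mistake matches its first letter.

**Algorithm 1** Online WordVote

> Initialize: $z_0(E_1\cdots E_r)=\prod_{j=1}^r q(E_j)$ for every word, including the empty one.
>
> For $i=1,2,\dots,m$:
> - Observe $x_i$. Set $\beta_i(w,v)=\frac34z_{i-1}(w)$ if $w$ approves $v$, and $\beta_i(w,v)=0$ otherwise.
> - Predict $\hat y_i=\arg\max_v\sum_w\beta_i(w,v)$, breaking ties toward the smallest label.
> - Observe $y_i$ and settle: $z_i(w)=z_{i-1}(w)+\beta_i(w,y_i)-\beta_i(w,\hat y_i)$.
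> - If $\hat y_i\ne y_i$, then for every letter $E$ containing the dilemma of round $i$ and every word $w$, move the amount $\frac14z_{i-1}(Ew)$ from $z_i(Ew)$ to $z_i(w)$.

No capital ever becomes negative. The initial total is at most $\sum_r4^{-r}=4/3$. Settling cannot increase the total, because $\hat y_i$ won the vote, and transfers preserve it. In particular,

$$\text{the total capital always stays below }3/2. \tag{3}$$

The following theorem matches the mistakes of any kind, chosen in hindsight, with a certificate of the same kind.

**Theorem 1.** *Run WordVote on a history in $\mathcal M$. Let $\mathcal F\subseteq\mathcal E$, and let $N$ be the number of mistakes whose dilemma lies in a letter of $\mathcal F$. Then the empty history shatters a word $E_1\cdots E_r$ over $\mathcal F$ such that*

$$N\le\sum_{j=1}^r\log_{3/2}\frac{9}{q(E_j)}.$$

*Proof.* Call the $N$ rounds in question *marked*. We build words $w_m,\dots,w_0$ over $\mathcal F$, backwards in time, so that $s_i$ shatters $w_i$. Let $w_m$ be empty. Given $w_i$, note that it approves $y_i$ on round $i$.

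Call round $i$ *splitting* if it is marked and $w_i$ also approves $\hat y_i$. In this case choose $E\in\mathcal F$ containing the dilemma of the round and set $w_{i-1}=Ew_i$. Both $s_{i-1}\cdot(x_i,y_i)$ and $s_{i-1}\cdot(x_i,\hat y_i)$ shatter $w_i$, so $s_{i-1}$ shatters $w_{i-1}$. On every other round set $w_{i-1}=w_i$, which is shattered by the prefix $s_{i-1}$ of $s_i$. We end with a word $w_0=E_1\cdots E_r$ shattered by the empty history, where $r$ is the number of splitting rounds.

We now follow $Z_i=z_i(w_i)$ forwards in time.

- On an unmarked round, $w_{i-1}=w_i$ approves $y_i$ and so loses nothing in the settlement. Its first letter, if it has one, belongs to $\mathcal F$, so it transfers nothing. Hence $Z_i\ge Z_{i-1}$.
- On a marked round that is not splitting, $w_{i-1}=w_i$ approves $y_i$ but not $\hat y_i$. Hence $Z_i\ge(1+\frac34-\frac14)Z_{i-1}=\frac32Z_{i-1}$.
- On a splitting round, $w_i$ receives a quarter of the capital of $w_{i-1}$. Hence $Z_i\ge\frac14Z_{i-1}$.

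By Eq. (3), $(3/2)^{N-r}\,4^{-r}\prod_jq(E_j)\le Z_m<3/2$. Equivalently,

$$(3/2)^N<\frac32\prod_{j=1}^r\frac{6}{q(E_j)}.$$

If $r=0$ this gives $N=0$. Otherwise the right side is at most $\prod_j 9/q(E_j)$. □

We now fix the alphabet. For each pair of distinct labels there is a letter $[u,v]$ of weight $1/(4k^2)$, consisting of all dilemmas between $u$ and $v$. One further letter $\star$, of weight $1/8$, consists of all dilemmas. In Thm. 1, a letter $[u,v]$ contributes $\log_{3/2}(36k^2)\le13\log k$, and $\star$ contributes $\log_{3/2}72\le11$.

**Corollary 1.** *Let $\gamma$ be a pseudometric and let $N_d$ be the number of rounds with $\gamma(y_i,\hat y_i)\ge d$. For every $d>0$,*

$$N_d\le\frac{26\log k}{d}\,\mathrm{OPT}_\gamma,\qquad\text{and }N_d=0\text{ if }d>2\,\mathrm{OPT}_\gamma. \tag{4}$$

*If $\gamma$ is induced by a tree of diameter at most $D$, then*

$$\sum_i\gamma(y_i,\hat y_i)\le37\,\Lambda(k,D)\,\mathrm{OPT}_\gamma.$$

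*Proof.* Apply Thm. 1 to $\mathcal F=\{[u,v]:\gamma(u,v)\ge d\}$. It gives $N_d\le13r\log k$, where $r\le2\,\mathrm{OPT}_\gamma/d$ by Eq. (2). This proves Eq. (4). In a tree, distinct labels are at distance at least 1, so the choice $\mathcal F=\{\star\}$ gives $N_d\le N_1\le22\,\mathrm{OPT}_\gamma$ for $d\ge 1$. The total error equals $\sum_{d=1}^DN_d$, which is at most

$$26\,\mathrm{OPT}_\gamma\sum_{d=1}^D\min\Big\{1,\frac{\log k}d\Big\}\le52\,\mathrm{OPT}_\gamma\sum_{d=1}^D\frac{\log k}{d+\log k}\le52\ln2\cdot\Lambda(k,D)\,\mathrm{OPT}_\gamma.\qquad\square$$

Applied to the discrete metric, the argument with $\star$ shows that the number of mistakes is also within a factor of 22 of optimal.

When edges have arbitrary lengths, summing Eq. (4) over all scales is too wasteful. We therefore add voters that take care of the very small distances.

**Theorem 2.** *Every model has a deterministic learner $A$ that satisfies Corollary 1 and also has $L_\gamma(A)\le122\log^2k\cdot\mathrm{OPT}_\gamma$ for every pseudometric $\gamma$.*

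*Proof.* Let $r_{uv}$ be the supremum of all $r$ for which the empty history shatters $[u,v]^r$. Let $P$ be the set of pairs with $0<r_{uv}<\infty$. Let $\mathcal C$ be the set of costs $c\le1$ that vanish outside $P$, have $r_{uv}\,c(u,v)\in\{0,1,\dots,2k^3\}$ on $P$, and satisfy $U_c(\emptyset)\le2k^3$. This set depends only on the model, and $1\le|\mathcal C|\le(2k^3+1)^{k^2/2}$.

Each $c\in\mathcal C$ joins the vote in Algorithm 1. Its capital after round $i$ is defined to be

$$z_i(c)=\frac1{12|\mathcal C|}\exp\Big(\frac14\sum_{j\le i}c(y_j,\hat y_j)+U_c(s_i)-U_c(\emptyset)\Big).$$

Its vote for $v$ on round $i$ is $\beta_i(c,v)=\frac12z_{i-1}(c)\rho_v$, where

$$\rho_v=\exp\big(U_c(s_{i-1}\cdot(x_i,v))-U_c(s_{i-1})\big).$$

Put $\theta=c(y_i,\hat y_i)\in[0,1]$. By Eq. (1), every $\rho_v$ is at most 1 and $\min\{\rho_{y_i},\rho_{\hat y_i}\}\le e^{-\theta}$. Hence

$$\rho_{y_i}(e^{\theta/4}-1)+\tfrac12(\rho_{y_i}+\rho_{\hat y_i})\le e^{\theta/4}-1+\tfrac12(1+e^{-\theta})\le1.$$

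The last step holds at $\theta=0$ and $\theta=1$, and in between by convexity. Since $z_i(c)=z_{i-1}(c)\rho_{y_i}e^{\theta/4}$, this rearranges to

$$z_i(c)\le z_{i-1}(c)+\beta_i(c,y_i)-\beta_i(c,\hat y_i).$$

The total capital of all voters therefore still cannot increase, and it starts at no more than $4/3+1/12<3/2$. Thus Eq. (3), Thm. 1 and Corollary 1 remain valid. Moreover, $z_m(c)<3/2$ and $U_c(s_m)\ge0$ give

$$\sum_ic(y_i,\hat y_i)\le4\big(2k^3+\ln(18|\mathcal C|)\big)\le16k^3\qquad\text{for all }c\in\mathcal C. \tag{5}$$

Now fix $\gamma$ and write $V=\mathrm{OPT}_\gamma$. The case $V=\infty$ is trivial and the case $V=0$ follows from Eq. (4). Otherwise let $\eta=V/k^3$. By Eq. (4), the errors of size at least $\eta$ sum to

$$\eta N_\eta+\int_\eta^{2V}N_t\,dt\le26\,V\log k\,\big(1+\ln(2k^3)\big)\le99\,V\log^2k.$$

It remains to bound the smaller errors. By Thm. 1, the pair $\{u,v\}$ is confused at most $13r_{uv}\log k$ times. By Eq. (2), $r\,\gamma(u,v)\le2V$ whenever $[u,v]^r$ is shattered. So a pair outside $P$ is either never confused or at distance zero. For the pairs in $P$ with $\gamma(u,v)<\eta$, set

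$$c(u,v)=\frac{\lfloor r_{uv}\gamma(u,v)/\eta\rfloor}{r_{uv}},$$

and set $c=0$ elsewhere. The numerators are at most $2k^3$, and $c\le\min\{1,\gamma/\eta\}$. Lemma 1 gives $U_c(\emptyset)\le2k^3$, so $c\in\mathcal C$. On these pairs $\gamma(u,v)\le\eta\,(c(u,v)+1/r_{uv})$. By Eq. (5), the errors smaller than $\eta$ therefore sum to at most

$$\eta\Big(16k^3+13\tbinom k2\log k\Big)\le23V.\qquad\square$$

## 4. Batch Learning and Generalization

The usual online-to-batch conversion would compare our risk with $\mathrm{OPT}_\gamma/m$, which can be much larger than the best batch risk. A different alphabet lets us compete with the batch optimum itself.

Let $\mathcal H$ be a class of possibly partial functions from $\mathcal X$ to $\mathcal Y$. For instance, a set of prototypes gives a function that is defined wherever the margin requirement holds. We take $\mathcal X$ countable to avoid questions of measurability. A distribution is *realizable* if some $h\in\mathcal H$ has $h(x)=y$ almost surely. Let $R_\gamma(m)$ be the minimax value of $\mathbb E\,\gamma(y,f(x))$ over realizable distributions, where $f$ is learned from $m\ge1$ i.i.d. examples with knowledge of $\gamma$.

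Given a sample $(x_1,y_1),\dots,(x_m,y_m)$ and a test instance $x$, *batch WordVote* runs Algorithm 1 as follows. The model consists of the histories that, together with $(x_1,y_1)$, agree with some $h\in\mathcal H$. Each single dilemma whose instance lies in $\{x_2,\dots,x_m,x\}$ is a letter, of weight $1/(2mk^2)$. The algorithm draws $I$ uniformly from $\{1,\dots,m\}$, processes examples $2,\dots,I$, and outputs its prediction on $x$ as $f(x)$.

**Theorem 3.** *For every realizable distribution and every tree of diameter at most $D$, batch WordVote satisfies*

$$\mathbb E\,\gamma(y,f(x))\le11\,(1+\ln D)\,\log_{3/2}(18mk^2)\;R_\gamma(m).$$

*Proof.* We use two standard arguments (see Haussler et al., 1994). First, regard the test example as example $m+1$. Exchanging it with example $I+1$ changes neither the joint distribution nor the alphabet. The expected error is therefore $\frac1m\,\mathbb E\sum_{d=1}^DN_d$, where $N_d$ refers to the online run on examples $2,\dots,m+1$.

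Second, fix these examples, the first example, and $d$. Thm. 1 yields a shattered word of $r$ single dilemmas, each with labels at distance at least $d$, such that $N_d\le r\log_{3/2}(18mk^2)$. Each of the $2^r$ ways to resolve the dilemmas agrees, together with $(x_1,y_1)$, with some member of $\mathcal H$. In particular, the $r$ instances differ from each other and from $x_1$, and $r\le m$.

Give each of these instances probability $1/(m+1)$, give the remaining probability to $x_1$, and resolve the dilemmas by fair coins. A sample of size $m$ misses any given one of the $r$ instances with probability at least $1/e$. In that event every learner has expected error at least $d/2$ on it. Hence $R_\gamma(m)\ge rd/(2e(m+1))$, and

$$\frac{N_d}m\le\frac{4e}{d}\,\log_{3/2}(18mk^2)\,R_\gamma(m).$$

Summing over $d=1,\dots,D$ completes the proof. □

We do not know whether the batch ratio is optimal. The next section shows that the online ratios are.

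## 5. A Matching Lower Bound

We construct a problem in which the learner must guess a random bit string $\sigma$, and the scoring tree makes exactly the guesses along $\sigma$ expensive. A learner that knows the tree bets on $\sigma$. If the target is another string, the bet fails once, and we need the later guesses to be cheap. This would be easy if every string had its own labels, but there can be far more strings than labels. We share the labels by means of a code.

Fix integers $1\le J\le b$ and put $\Delta=b\,4^J$. Divide the positions $1,\dots,T$ into consecutive phases $i=0,\dots,J-1$, where phase $i$ has $b\,4^i$ positions. Phase $i$ ends at a position $T_i\le\frac43b\,4^i$, and $T\le\Delta/3$. A position $t$ in phase $i$ has weight $d_t=\Delta4^{-i}$, so that

$$\sum_{t=1}^Td_t=Jb\Delta. \tag{6}$$

We write $\sigma_{<t}$ for the first $t-1$ bits of $\sigma$.

**Lemma 2.** *There is a coloring $g$ of the binary strings of length less than $T$, using at most $2^{5b}$ colors for each length, with the following property. If $\sigma,\tau\in\{0,1\}^T$ first differ at position $j$, then*

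$$\sum_{t>j}d_t\,\mathbf 1\big[g(\sigma_{<t})=g(\tau_{<t})\big]\le32\Delta.$$

*Proof.* Let $\ell^*=\lfloor\log b\rfloor$ and $\lambda_\ell=2^{\lceil b2^{-\ell}\rceil}$. For each position $t$, in phase $i$ say, and each $0\le\ell\le\min\{i,\ell^*\}$, draw independently a uniformly random function $g_{t,\ell}$. It reads the first $\min\{t-1,T_{i-\ell}\}$ bits of a string and takes one of $4^\ell\lambda_\ell$ values. The color of a string of length $t-1$ is the tuple of its values under the functions $g_{t,\ell}$. The number of bits in this tuple is at most

$$\sum_{\ell=0}^{\ell^*}\big(b2^{-\ell}+2\ell+1\big)\le2b+(\ell^*+1)^2\le5b.$$

Fix $i$ and $\ell\le\min\{i,\ell^*\}$, and put $n=b\,4^{i-\ell}$. Take two distinct strings of length $T_{i-\ell}$ that first differ at position $j$. Let $X$ count the positions $t>j$ of phase $i$ at which $g_{t,\ell}$ gives them the same value. At each such position the function reads two different inputs, so these events are independent and have probability $1/(4^\ell\lambda_\ell)$. Therefore

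$$\mathbb E\,\lambda_\ell^X\le(1+4^{-\ell})^{b4^i}\le e^n,\qquad\Pr\big[X>8\cdot4^i2^{-\ell}\big]\le e^n2^{-8n}\le2^{-6n}.$$

There are at most $2^{3n}$ pairs of strings, so some pair violates this bound on $X$ with probability at most $2^{-3n}\le2^{-3b}$. There are at most $b^2<2^{3b}$ choices of $(i,\ell)$. We may thus fix functions for which no violation occurs.

Now let $\sigma$ and $\tau$ first differ in phase $i_0$. For each phase $i\ge i_0$ take $\ell=\min\{i-i_0,\ell^*\}$. The prefixes of length $T_{i-\ell}$ differ, so phase $i$ contributes at most $\Delta4^{-i}\cdot8\cdot4^i2^{-\ell}=8\Delta2^{-\ell}$. Since $2^{\ell^*}>b/2\ge J/2$, the total is at most $8\Delta(2+J2^{-\ell^*})\le32\Delta$. □

**Theorem 4.** *For all $2\le D<k$, the price of obliviousness of the trees with $k$ vertices and diameter at most $D$ is $\Theta(\Lambda(k,D))$. The lower bound holds for randomized learners and for the model of a finite hypothesis class.*

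*Proof.* The upper bound is Corollary 1. For the lower bound, we first show that the price is at least $Jb/70$ whenever $2^{8b}\le k$ and $2\Delta\le D$.

*The class.* The instances are the binary strings $x$ of length less than $T$. The labels are a root, the pairs $\chi(x)=(|x|,g(x))$, symbols $\bot_1,\dots,\bot_T$, and spare labels. For $\tau\in\{0,1\}^T$ let

$$h_\tau(x)=\begin{cases}\chi(x)&\text{if }x1\text{ is a prefix of }\tau,\\ \bot_j&\text{if }x1\text{ and }\tau\text{ first differ at position }j.\end{cases}$$

The model consists of the histories consistent with some $h_\tau$.

*The trees.* For $\sigma\in\{0,1\}^T$, the tree $\mathcal T_\sigma$ has $T$ paths, called legs, that meet only at the root. Leg $t$ has $d_t$ edges. Its interior vertices are spare labels that do not depend on $\sigma$, and its tip is $\chi(\sigma_{<t})$. All remaining labels are children of the root. The diameter is at most $2\Delta$. Since $\Delta\le2^{3b-1}$, the construction needs at most $1+T(2^{5b}+1+\Delta)\le2^{8b}$ labels. Let $\gamma_\sigma$ be the metric of $\mathcal T_\sigma$.

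*A learner that knows the tree.* Suppose the target is $h_\tau$. Every example reveals a prefix of $\tau$ that determines its label. The label $\chi(x)$ reveals $x1$, and the label $\bot_j$ reveals the first $j$ bits. Let $p$ be the longest prefix revealed so far.

The learner predicts with $h_\sigma$ until its first mistake, which costs at most $2\Delta$. From then on $p$ is not a prefix of $\sigma$, so $|p|\ge j$, where $j$ is now the first position at which $\sigma$ and $\tau$ differ. On a later instance $x$, if $p$ is not a prefix of $x$, then $p$ determines $h_\tau(x)$ and the learner predicts it. Otherwise the learner predicts the root, and the correct label strictly lengthens $p$.

There are at most $T$ rounds of the second kind. Each costs 1, unless the correct label is the tip of some leg $t$. In that case $x=\tau_{<t}$, $t>|p|\ge j$, and $g(\tau_{<t})=g(\sigma_{<t})$. The cost is then $d_t$, and this happens at most once for each $t$, since afterwards $|p|\ge t$. By Lemma 2,

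$$\mathrm{OPT}_{\gamma_\sigma}\le2\Delta+T+32\Delta\le35\Delta\qquad\text{for every }\sigma. \tag{7}$$

*An oblivious learner.* Fix any learner $A$. Draw $\sigma$ uniformly, and on round $t=1,\dots,T$ present $x_t=\sigma_{<t}$ with the label $y_t=h_\sigma(x_t)$. This label is the tip of leg $t$ if $\sigma_t=1$, and it is $\bot_t$ otherwise.

Let $\phi_t(v)$ be the depth of $v$ if $v$ lies on leg $t$, and 0 otherwise. The function $\phi_t$ is 1-Lipschitz on $\mathcal T_\sigma$ and is determined by $\sigma_{<t}$. The prediction $\hat y_t$ depends only on $\sigma_{<t}$ and the learner's coins. Hence $\phi_t(\hat y_t)$ is independent of $\sigma_t$, while $\phi_t(y_t)=d_t\sigma_t$. It follows that

$$\mathbb E\,\gamma_\sigma(y_t,\hat y_t)\ge\mathbb E\,\big|d_t\sigma_t-\phi_t(\hat y_t)\big|\ge d_t/2.$$

By Eq. (6), some $\sigma$ has $L_{\gamma_\sigma}(A)\ge Jb\Delta/2$. Together with Eq. (7), this gives a ratio of at least $Jb/70$.

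*The parameters.* Note that $\Lambda(k,D)\le D/\ln2$. If $k<256$ or $D<8$, then $\Lambda$ is bounded by a constant, and the trivial lower bound of 1 suffices. Otherwise take

$$b=\Big\lfloor\frac{\min\{\log k,D\}}8\Big\rfloor,\qquad J=\min\Big\{b,\Big\lfloor\log_4\frac D{2b}\Big\rfloor\Big\}.$$

Then $1\le J\le b$, $2^{8b}\le k$ and $2\Delta\le D$. If $D\le\log k$, we get $Jb\ge D/16\ge\Lambda/24$. If $D>\log k$, put $\kappa=\log(1+D/\log k)$, which is at most $\log k$. Then $b\ge\frac1{16}\log k\ge\kappa/16$ and

$$\Big\lfloor\log_4\frac D{2b}\Big\rfloor\ge\frac12\log_4\frac{4D}{\log k}\ge\frac\kappa4.$$

So $J\ge\kappa/16$ and $Jb\ge\Lambda/256$. □

The same construction settles two further families. A *partition pseudometric* divides the labels into categories and charges 1 exactly when the predicted category is wrong.

**Corollary 2.** *The price of obliviousness is $\Theta(\log^2k)$ for the family of all pseudometrics on $k$ labels, and $\Theta(\log k)$ for the partition pseudometrics.*

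*Proof.* The upper bounds are Thm. 2 and Eq. (4) with $d=1$. For the lower bounds we may assume $k\ge256$. The first is Thm. 4 with $D=k-1$. For the second, take $J=1$ and $b=\lfloor\frac18\log k\rfloor$, so that $T=b$ and every $d_t$ equals $\Delta$. Replace $\mathcal T_\sigma$ by the partition in which each tip is its own category and all other labels form one category. By Lemma 2, the learner that knows $\sigma$ has error at most $1+32$. Taking $\phi_t$ to be the indicator of tip $t$ shows that every oblivious learner has expected error at least $b/2$. □
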